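\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\Le}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\Uu}{\overline U}
\newcommand{\Ul}{\underline U}

\title{Exact Worst-Case Error and Linear-Time Weights\\
for Resilient Leader-Follower Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The W-MSR algorithm lets normal agents converge to a constant reference held by
unidentified leaders, although each normal agent may have $F$ Byzantine
in-neighbors. The graph condition for convergence is known, but the existing
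proofs give only exponential bounds on the time required. This paper determines
the exact worst-case error. On static networks of depth $D$, where $D$ is the
number of rounds of certified propagation, it equals the probability that a
sequence of coins biased by the weights contains no run of $D$ heads. For
$F\ge1$, a fixed positive lower bound on the weights forces exponential time on
some undirected networks of bounded degree. If zero weights are allowed and the
agents know $D$ and share a clock, W-MSR reaches a reference that is constant
from the start exactly, in $2D$ steps. In the worst case, no protocol that
transmits only states and preserves an existing agreement can save a step.
Without a clock, a variant with one step of memory and a known bound $H\ge D$
halves the error every $12H$ steps.
\end{abstract}

\section{Introduction}

In the Weighted Mean-Subsequence-Reduced (W-MSR) algorithm \cite{LZKS}, an agent
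discards the most extreme states of its in-neighbors and averages the others.
It transmits only its state and stores nothing else. Usevitch and Panagou
\cite[Theorem~1]{UP18} proved that this rule also steers a network to an
arbitrary, eventually constant reference held by leaders whom the other agents
cannot recognize. Their hypotheses are an $F$-local adversary, strong
$(2F+1)$-robustness with respect to the leaders, and a uniform lower bound
$\alpha>0$ on the weights.

The closest subsequent results are \cite{UP20,YI24,UP19}. In \cite{UP20} the
theorem is extended to time-varying graphs by means of a sliding window. Yuan and
Ishii \cite{YI24} replace strong robustness by a weaker condition, which is also
necessary on static graphs, and they treat time-varying graphs and multi-hop
relays. These results are asymptotic. The contraction obtained in their proofs is
exponentially small in the number of agents, so they do not say whether a large
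network reaches the reference in a useful time. The MS-RPA algorithm of
\cite{UP19} does finish in linear time. It is a form of certified propagation
\cite{Koo,TVB}: followers periodically fall silent, and resume after receiving
$F+1$ identical values. It therefore needs a signal in addition to the state,
which is unavailable when agents simply observe each other. Moving references are
tracked up to a bounded error in \cite{RPP,YI25} by adding a control term that
compensates for the leader's speed.

We strengthen the theorem of \cite{UP18} by determining how fast consensus can
be reached. The relevant parameter of a static network is its depth $D$
(Definition~\ref{def:depth}). It is at most the number of normal agents under the
condition of \cite{UP18} and under that of \cite{YI24} without relays.
\begin{enumerate}
\item We bound the error of W-MSR for arbitrary nonnegative weights, time-varying
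graphs and bounded delays. On static networks of depth $D$ the bound is attained
at every time (Theorem~\ref{thm:main}). This replaces the uniform bound $\alpha$
by a necessary and sufficient condition on time-dependent lower bounds
(Corollary~\ref{cor:iff}).
\item We show that exponential time is unavoidable for the customary weights.
This holds for any fixed $\alpha$ when $F\ge1$, even on undirected graphs of
bounded degree (Theorem~\ref{thm:floor}). Among anonymous, memoryless,
time-invariant rules that are continuous and independent of origin and scale, the
best worst-case time to halve the error is $\Theta(2^D)$
(Theorem~\ref{thm:stat}).
\item We give time-dependent weights under which W-MSR converges in linear time
(Theorem~\ref{thm:sweep}). With zero weights allowed and a common clock, a
reference that is constant from time $0$ is reached exactly in $2D$ steps if $D$
is known, and in $5D$ steps if it is not. The value $2D$ is optimal among all
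protocols that transmit only states and preserve agreement, whatever memory they
use (Theorem~\ref{thm:lower}). Exact convergence in finite time also holds under
the time-varying conditions of \cite{UP20,YI24}.
\item On static networks with a known bound $H\ge D$, we show that one step of
memory can replace the clock. The error then halves every $12H$ steps
(Theorem~\ref{thm:free}).
\end{enumerate}

Several ingredients come from earlier work. Alternating a phase that spreads $0$
with a phase that spreads $1$ is a known way to disseminate one bit in a fully
connected population with a common clock and no Byzantine agents; see \cite{BKN}
and the account in \cite[Section~1.4]{KV}. Our schedule carries this idea to the
W-MSR filter. For consensus without leaders, extreme values are propagated in
\cite{CFN,CM,NID}. Layer-by-layer comparison systems for linear consensus appear
in \cite{AB}, and exponentially slow examples of linear averaging in \cite{OT}.
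Our rule without a clock is similar in spirit to the lifted Markov chains of
\cite{DHN}.

Section~\ref{sec:form} sets up the problem and proves the exponential lower
bounds. Section~\ref{sec:main} contains the error formula, the fast rules and
the matching lower bound. Section~\ref{sec:circ} treats circulant graphs,
Section~\ref{sec:ex} evaluates the bounds in examples, and
Section~\ref{sec:conc} concludes.

\section{Notation and Problem Formulation}\label{sec:form}

The agents form a set $\V$ of size $n$ and communicate over digraphs $\G[t]$,
$t=0,1,\dots$. The in-neighbors of $i$ form the set $\V_i[t]$, which excludes
$i$. Time intervals $[s,t)$ consist of integers, and $z_+=\max\{z,0\}$. A digraph
is \emph{strongly $r$-robust with respect to} $S$ if every nonempty set $C$
disjoint from $S$ has a member with at least $r$ in-neighbors outside $C$
\cite{MS}.

\subsection{Problem Definition}

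Let $\Le$ be the set of leaders and $\A$ the set of misbehaving agents. These sets
may intersect. The agents in $\B=\V\setminus\A$ are \emph{behaving}, and those in
$\N=\B\setminus\Le$ are \emph{normal}. We assume $N=|\N|\ge1$. Behaving leaders
have state $x_r[t]$. Misbehaving agents may send arbitrary values, different for
each recipient. Throughout, $\A$ is \emph{$F$-local}:
$|\V_i[t]\cap\A|\le F$ for all $i\in\N$ and all $t$.

At time $t$, a normal agent $i$ receives one value from each $j\in\V_i[t]$. For
behaving $j$ this value is $x_j[\tau_{ij}[t]]$, where
$t-T\le\tau_{ij}[t]\le t$ and $T\ge0$ bounds the delay. States at negative times
equal those at time $0$. The network is \emph{static} if the graph is fixed and
$T=0$. This is the setting of \cite{UP18}. Unless stated otherwise,
$x_r[t]=C_L$ for $t\ge t_C$, and the error is
\[
e[t]=\max_{i\in\N}|x_i[t]-C_L|.
\]

Under W-MSR, agent $i$ discards the $F$ largest received values that exceed
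$x_i[t]$, or all of them if there are fewer than $F$. It treats the values below
$x_i[t]$ in the same way. Its next state is a convex combination of the retained
values, which include its own state. The smallest and largest retained values are
\begin{equation}\label{eq:lh}
\begin{aligned}
\ell_i[t]&=\min\{x_i[t],\ \text{the $(F+1)$th smallest received value}\},\\
h_i[t]&=\max\{x_i[t],\ \text{the $(F+1)$th largest received value}\}.
\end{aligned}
\end{equation}
Both equal $x_i[t]$ if at most $F$ values are received.

\begin{define}
The weights have \emph{floor} $\alpha>0$ if every retained value always has weight
at least $\alpha$. Let $p_t,q_t\ge0$ with $p_t+q_t\le1$. The weights have
\emph{profile} $(p,q)$ if, for all $i\in\N$ and all $t$,
\begin{equation}\label{eq:profile}
q_th_i[t]+(1-q_t)\ell_i[t]\ \le\ x_i[t+1]\ \le\ p_t\ell_i[t]+(1-p_t)h_i[t].
\end{equation}
\end{define}

Condition \eqref{eq:profile} holds whenever $\ell_i[t]$ has weight at least $p_t$
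and $h_i[t]$ has weight at least $q_t$. In particular, a floor $\alpha\le1/2$
gives the profile $p_t=q_t=\alpha$.

\begin{define}\label{def:depth}
For $s\ge0$, set $I_s[t]=\emptyset$ for $t<s$ and $I_s[s]=\Le\setminus\A$. For
$t\ge s$, obtain $I_s[t+1]$ from $I_s[t]$ by adding each $i\in\N$ that has at
least $F+1$ behaving in-neighbors $j\in\V_i[t]$ with $j\in I_s[\tau_{ij}[t]]$.
The interval $[s,t)$ is \emph{spanning} if $I_s[t-T]=\B$. For a static network,
write $S_k=I_0[k]$. Its \emph{depth} $D$ is the least $k$ with $S_k=\B$, or
$\infty$ if there is none.
\end{define}

These sets describe certified propagation \cite{Koo,TVB}. We use them only in the
analysis. By induction, $I_s[t]$ grows with $t$ and shrinks as $s$ increases.
Hence an interval that contains a spanning interval is spanning. In a static
network, the spanning intervals are those of length at least $D$.

We use three lemmas. The first two restate known facts \cite{LZKS,YI24}.

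\begin{lemma}\label{lem:filter}
Let $i\in\N$ and $c\in\mathbb R$.
(a) If $x_i[t]$ and all values that $i$ receives from behaving agents are at most
$c$, then $h_i[t]\le c$.
(b) If $x_i[t]\le c$, or if $F+1$ received values are at most $c$, then
$\ell_i[t]\le c$.
Both statements remain true when the inequalities are reversed and $\ell_i,h_i$
are exchanged.
\end{lemma}

\begin{proof}
In (a), at most $F$ received values exceed $c$. All claims now follow from
\eqref{eq:lh}.
\end{proof}

\begin{lemma}\label{lem:depth}
A static network has finite depth if and only if the subgraph induced by $\B$ is
strongly $(F+1)$-robust with respect to $\Le\setminus\A$, and then $D\le N$. This
is the case if $\G$ is strongly $(2F+1)$-robust with respect to $\Le$. If
$D=\infty$, no choice of weights guarantees $e[t]\to0$.
\end{lemma}

\begin{proof}
If the subgraph is strongly $(F+1)$-robust and $S_k\ne\B$, taking
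$C=\B\setminus S_k$ shows that $S_{k+1}\ne S_k$. Thus $D\le N$. Otherwise there is
a nonempty $C\subseteq\N$ whose members each have at most $F$ behaving
in-neighbors outside $C$. No member of $C$ can be the first to enter the sets
$S_k$, so $D=\infty$. In this case, start $C$ at $1$, take $x_r\equiv0$, and let
the misbehaving agents send $1$. Each member of $C$ receives at most $F$ values
different from $1$ and never moves. Finally, among any $2F+1$ in-neighbors of a
normal agent, at least $F+1$ behave. This proves the second assertion.
\end{proof}

The third lemma concerns coin tosses. Given $(p_t)$, let $\xi_t\in\{0,1\}$ be
independent with $\Pr(\xi_t=1)=p_t$.

\begin{lemma}\label{lem:run}
Fix $D\ge1$ and $s\ge0$. Let $y_0\equiv0$, and for $1\le k\le D$ let $y_k[s]=1$
and
\begin{equation}\label{eq:run}
y_k[t+1]=p_t\,y_{k-1}[t]+(1-p_t)\,y_D[t],\qquad t\ge s.
\end{equation}
Then $y_0[t]\le\dots\le y_D[t]$, and $y_D[t]$ is the probability that
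$\xi_s,\dots,\xi_{t-1}$ contains no $D$ consecutive ones. In particular, $y_D$ is
nonincreasing.
\end{lemma}

\begin{proof}
Consider the probability that $\xi_s,\dots,\xi_{t-1}$ contains no $D$ consecutive
ones and ends in fewer than $k$ ones. It has the stated initial and boundary
values, and conditioning on $\xi_t$ gives \eqref{eq:run}. So it equals $y_k[t]$,
and the claims follow.
\end{proof}

\subsection{Insufficiency of the Customary Weights for Fast Consensus}

Our examples are static, have $\A=\emptyset$, and consist of \emph{layers} of
$m=2F+1$ agents. We write $P\to P'$ if every agent of $P$ is an in-neighbor of
every agent of $P'$. If the leaders form a layer from which every layer can be
reached along such arrows, the graph is strongly $(2F+1)$-robust with respect to
the leaders. Indeed, given $C$, take a layer nearest to the leaders among those
that meet $C$. Its predecessor on a shortest path is disjoint from $C$.

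The first bound holds however the weights depend on time, on the past or on
knowledge of the network.

\begin{theorem}\label{thm:floor}
Let $F\ge1$ and $K\ge2$. There is an undirected graph with at most
$(2F+1)(2F+2)K$ agents and maximum degree at most $6F+3$, strongly
$(2F+1)$-robust with respect to $\Le$, with the following property. If
$\A=\emptyset$, $x_r\equiv0$ and the normal agents start at $1$, then all weights
with floor $\alpha$ give
\[
e[t]\ge1-t(1-\alpha)^K .
\]
\end{theorem}

\begin{proof}
Take layers $P_0=\Le,P_1,\dots,P_\Lambda$ with $\Lambda=K+m(K-1)$, and join
consecutive layers completely. Also join each agent of $P_1,\dots,P_{K-1}$ to $m$
\emph{partners} in $P_{K+1},\dots,P_\Lambda$, using each agent of the latter
layers exactly once. The size, degree and robustness are as stated.

Let $y$ be given by Lemma~\ref{lem:run} with $D=K$, $s=0$ and $p_t=1-\alpha$. We
show by induction on $t$ that $x_i[t]\ge y_{\min\{k,K\}}[t]$ for $i\in P_k$. This
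is clear for $t=0$ and for $k=0$.

Let $1\le k\le K$. All values available to $i$ are at least $y_{k-1}[t]$. Moreover
$h_i[t]\ge y_K[t]$, because of the partners if $k<K$ and because of $x_i[t]$ if
$k=K$. The weight of $h_i[t]$ is at least $\alpha$, so
\[
x_i[t+1]\ge(1-\alpha)y_{k-1}[t]+\alpha y_K[t]=y_k[t+1].
\]
Let $k>K$. At most one received value is below $y_K[t]$. Since $F\ge1$, we get
$x_i[t+1]\ge\ell_i[t]\ge y_K[t]\ge y_K[t+1]$.

Thus $e[t]\ge y_K[t]$. A union bound over the starting times of a run gives
$y_K[t]\ge1-t(1-\alpha)^K$.
\end{proof}

Halving the error therefore takes at least $\frac12\exp(\alpha K)$ steps. For
fixed $F$, polynomial time on these graphs requires $\alpha=O(\log n/n)$. Equal
weights have floor $1/(6F+4)$ here, so they take exponential time.

Removing the floor is not enough. Call a rule \emph{stationary} if every normal
agent, at every time, applies the same function $f$ to its state and the multiset
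of received values, where $f$ is continuous, takes values in $[\ell_i,h_i]$, and
commutes with all maps $x\mapsto ax+b$ with $a>0$. Let $\G_D$ be the digraph with
layers $P_0=\Le,P_1,\dots,P_D$ and arrows
\[
P_{k-1}\to P_k\quad(1\le k\le D),\qquad P_D\to P_k\quad(1\le k<D).
\]
It is strongly $(2F+1)$-robust with respect to $\Le$ and has depth $D$.

\begin{theorem}\label{thm:stat}
Let $F\ge0$ and $D\ge2$. Every stationary rule has an execution on $\G_D$ with
$\A=\emptyset$, a constant reference, $e[0]=1$ and $e[t]\ge(1-2^{1-D})^t$. In
particular, it needs at least $2^{D-2}$ steps to halve the error.
\end{theorem}

\begin{proof}
For $\theta\in[0,1]$, let $\varphi(\theta)$ be the next state of an agent at
$\theta$ that receives $m$ zeros and $m$ ones. Conjugating the rule by
$x\mapsto-x$ replaces $\varphi(\theta)$ by $1-\varphi(1-\theta)$, so we may assume
$\varphi(1/2)\ge1/2$. Let $1-\beta$, with $\beta\in[0,1]$, be the next state of an
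agent at $1$ that receives only $m$ zeros.

For $(\theta_1,\dots,\theta_{D-1})\in[1/2,1]^{D-1}$ and $0\le k<D$, put
$g_k=\prod_{j=1}^k(1-\theta_j)$ and $z_k=1-g_k$. Put $z_D=1$, and start $P_k$ at
$z_k$. The reference is $z_0=0$. For $1\le k<D$ we have
$z_k=z_{k-1}+g_{k-1}\theta_k$, so one step maps
\[
z_k\mapsto z_k-g_{k-1}\bigl(\theta_k-\varphi(\theta_k)\bigr),
\qquad z_D\mapsto1-\beta g_{D-1}.
\]
These formulas also hold when the gap $g_{k-1}$ or $g_{D-1}$ is zero, since all
values involved then equal $1$. For $1\le k<D$ define
\[
\Psi_k=\theta_k-\varphi(\theta_k)-\beta z_k\prod_{j=k}^{D-1}(1-\theta_j).
\]
Each $\Psi_k$ is continuous on the cube, nonpositive on the face $\theta_k=1/2$,
and nonnegative on the face $\theta_k=1$. The Poincar\'e--Miranda theorem
\cite{Kulpa} states that such functions have a common zero. At this zero, one step
multiplies every state by $\rho=1-\beta g_{D-1}\ge1-2^{1-D}$. The rule commutes
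with scaling, so $e[t]=\rho^t\ge1-t\,2^{1-D}$.
\end{proof}

\section{Fast Consensus to a Reference Value}\label{sec:main}

\subsection{The Worst-Case Tracking Error}

Let $Q_p(s,t)$ be the probability that there is no spanning interval within
$[s,t)$ on which $\xi\equiv1$. Define $Q_q$ in the same way with $q$ in place of
$p$. In a static network of depth $D$, these are probabilities of seeing no run of
$D$ ones. The coins belong to the analysis only.

The next theorem allows the leaders' states to vary in an interval $[r^-,r^+]$.
Put
\[
\Uu[t]=\max_{j\in\B,\ t-T\le\tau\le t}(x_j[\tau]-r^+)_+,\qquad
\Ul[t]=\max_{j\in\B,\ t-T\le\tau\le t}(r^--x_j[\tau])_+ .
\]

\begin{theorem}\label{thm:main}
Let $\A$ be $F$-local, and let the normal agents apply W-MSR with profile $(p,q)$.
\begin{enumerate}
\item[(a)] If the states of the behaving leaders lie in $[r^-,r^+]$ from time
$t_C$ on, then for all $t\ge t_C$,
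\[
\Uu[t]\le Q_p(t_C,t)\,\Uu[t_C],\qquad \Ul[t]\le Q_q(t_C,t)\,\Ul[t_C].
\]
\item[(b)] In a static network of depth $D<\infty$ with $x_r[t]=C_L$ for
$t\ge t_C$,
\begin{equation}\label{eq:law}
e[t]\le\max\{Q_p(t_C,t),\,Q_q(t_C,t)\}\;e[t_C].
\end{equation}
For every $F$, $D$, profile and $t\ge t_C$, equality holds in some execution on
$\G_D$ with $\A=\emptyset$ and $e[t_C]=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By symmetry it suffices to treat $\Uu$. By Lemma~\ref{lem:filter}(a),
$h_i[t]\le r^++\Uu[t]$ for all $i\in\N$. Hence $\Uu$ is nonincreasing from $t_C$
on. For $t_C\le s\le t$ define
\[
u_s[t]=\max\{(x_j[\tau]-r^+)_+:\ t-T\le\tau\le t,\ j\in I_s[\tau]\},
\]
with $\max\emptyset=0$. Then $u_s[s]=0$ and $u_s[t]\le\Uu[t]$, with equality if
$[s,t)$ is spanning. We claim that
\begin{equation}\label{eq:step}
u_s[t+1]\le p_t\,u_s[t]+(1-p_t)\,\Uu[t].
\end{equation}
The right side is at least $u_s[t]$. It therefore bounds the terms of $u_s[t+1]$
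with $\tau\le t$, and also the terms of leaders, which vanish. Now let
$j\in I_s[t+1]$ be normal. By Definition~\ref{def:depth}, either $x_j[t]$ or at
least $F+1$ of the values received by $j$ are at most $r^++u_s[t]$.
Lemma~\ref{lem:filter}(b) gives $\ell_j[t]\le r^++u_s[t]$, and
\eqref{eq:profile} yields \eqref{eq:step}.

Let $\pi(\tau,t)=(1-p_\tau)\prod_{\nu=\tau+1}^{t-1}p_\nu$. This is the probability
that the last zero of $\xi$ before time $t$ occurs at $\tau$. Iterating
\eqref{eq:step} gives
\begin{equation}\label{eq:renew}
\Uu[t]\le\sum_{\tau=s}^{t-1}\pi(\tau,t)\,\Uu[\tau]
\qquad\text{if $s\ge t_C$ and $[s,t)$ is spanning.}
\end{equation}

We now use induction on $t$. If $[t_C,t)$ is not spanning, then $Q_p(t_C,t)=1$ and
the bound follows from monotonicity. Otherwise, let $s\ge t_C$ be the largest time
for which $[s,t)$ is spanning. The event defining $Q_p(t_C,t)$ requires a zero in
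$[s,t)$. Suppose the last zero occurs at $\tau\in[s,t)$. By the choice of $s$, the
interval $[\tau+1,t)$ contains no spanning interval. The event therefore holds
exactly when $[t_C,\tau)$ contains no spanning interval of ones. By independence,
\[
Q_p(t_C,t)=\sum_{\tau=s}^{t-1}\pi(\tau,t)\,Q_p(t_C,\tau).
\]
Substituting the induction hypothesis into \eqref{eq:renew} proves (a).

(b) Inequality \eqref{eq:law} is the case $T=0$, $r^-=r^+=C_L$. For equality,
start all agents of $\G_D$ at $1$, except that the reference is $0$ from $t_C$ on.
Use the update $x_i[t+1]=p_t\ell_i[t]+(1-p_t)h_i[t]$, which satisfies
\eqref{eq:profile} because $p_t+q_t\le1$. Take $y$ from Lemma~\ref{lem:run} with
$s=t_C$. If each layer $P_k$ holds $y_k[t]$, then $\ell_i[t]=y_{k-1}[t]$ and
$h_i[t]=y_D[t]$ for $i\in P_k$, $k\ge1$. Hence the layers follow \eqref{eq:run},
and $e[t]=y_D[t]=Q_p(t_C,t)$. The mirror image of this execution, with $q$ in
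place of $p$, attains $Q_q(t_C,t)$.
\end{proof}

For weights with floor $\alpha\le1/2$, splitting time into blocks of length $D$
gives
\[
e[t]\le(1-\alpha^D)^{\lfloor(t-t_C)/D\rfloor}\,e[t_C].
\]
With Lemma~\ref{lem:depth}, this recovers \cite[Theorem~1]{UP18}.

Theorem~\ref{thm:main} also shows that Theorem~\ref{thm:stat} is tight up to a
constant factor. The stationary rule $(\ell_i+h_i)/2$ has profile $(1/2,1/2)$. The
expected waiting time for $D$ consecutive heads of a fair coin is $2^{D+1}-2$
\cite[Chapter~XIII]{Feller}. By Markov's inequality, this rule halves the error
within $2^{D+2}$ steps.

\begin{corollary}\label{cor:iff}
Fix $F\ge0$, $D\ge1$ and a profile $(p,q)$. Then $e[t]\to0$ in every execution with
this profile, on every static network of depth at most $D$ and for every $t_C$, if
and only if
\begin{equation}\label{eq:series}
\sum_{t\ge0}\ \prod_{\nu=t}^{t+D-1}p_\nu=\infty
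\qquad\text{and}\qquad
\sum_{t\ge0}\ \prod_{\nu=t}^{t+D-1}q_\nu=\infty .
\end{equation}
Under \eqref{eq:series}, the normal agents of such a network also converge to the
limit of any convergent reference.
\end{corollary}

\begin{proof}
If the first series diverges, it diverges along some residue class modulo $D$. The
corresponding blocks of length $D$ are disjoint and spanning. By the second
Borel--Cantelli lemma, $Q_p(s,t)\to0$ as $t\to\infty$ for every $s$. The same holds
for $q$. If $x_r[t]\to C_L$, apply Theorem~\ref{thm:main}(a) with
$r^\pm=C_L\pm\epsilon$ from a sufficiently late time, and let $\epsilon\to0$.

Conversely, if one series converges, choose $t_C$ so that its tail from $t_C$ is
at most $1/2$. By a union bound, the corresponding execution in
Theorem~\ref{thm:main}(b) has $e[t]\ge1/2$ for all $t\ge t_C$.
\end{proof}

For example, $p_t=q_t=\frac12(t+1)^{-\gamma}$ with $\gamma\ge0$ guarantees
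consensus exactly when $\gamma\le1/D$.

\subsection{Consensus Tracking With a Clock}

The two bounds in Theorem~\ref{thm:main}(a) can be driven to zero one after the
other. Say that agent $i$ \emph{steps down} if $x_i[t+1]=\ell_i[t]$ and
\emph{steps up} if $x_i[t+1]=h_i[t]$. Both are W-MSR updates that place all the
weight on one retained value.

\begin{theorem}\label{thm:sweep}
Let $\A$ be $F$-local, let $x_r[t]=C_L$ for $t\ge t_C$, and suppose that every
interval of length $H$ is spanning. For a static network this means $H\ge D$.
\begin{enumerate}
\item[(a)] Let the normal agents step down when $\lfloor t/H\rfloor$ is even and
step up otherwise. Then $e[t]=0$ for $t\ge t_C+3H-1$. If $t_C$ is a multiple of
$H$, in particular if $t_C=0$, then $e[t]=0$ for $t\ge t_C+2H$.
\item[(b)] Let each normal agent $i$ have a private counter $t+d_i$, where $d_i$
is an integer with $1\le d_i\le1+\sigma$. Let it step down when
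$\lfloor\log_2(t+d_i)\rfloor$ is even and step up otherwise. This rule uses neither
$H$ nor $\sigma$, and
\[
e[t]=0\qquad\text{for }t\ge4\max\{H+\sigma,\ t_C+1\}+H .
\]
\item[(c)] Let the network be static with in-degrees at most $\Delta$, and let
$0<\alpha\le1/(2\Delta H)$. Modify (a) by giving weight $\alpha$ to each retained
value other than the selected extreme, which receives the remaining weight. These
weights have floor $\alpha$, and for every integer $k$ with $kH\ge t_C$,
\[
e[(k+2)H]\le\alpha\Delta H\,e[kH]\le\tfrac12\,e[kH].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $(p_t,q_t)=(1,0)$ when the schedule makes all normal agents step down,
$(0,1)$ when it makes all of them step up, and $(0,0)$ otherwise. Suppose that
$[t_C,t)$ contains $H$ consecutive times of the first kind and $H$ consecutive
times of the second. Then $Q_p(t_C,t)=Q_q(t_C,t)=0$, so $e[t]=0$ by
Theorem~\ref{thm:main}(a).

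(a) The first multiple of $H$ at or after $t_C$ is at most $t_C+H-1$. The next two
blocks of length $H$ have opposite directions.

(b) Let $M=\max\{H+\sigma,t_C+1\}$ and choose $J$ with $M\le2^J<2M$. For
$j\in\{J,J+1\}$, all counters lie in $[2^j,2^{j+1})$ during the interval
$[2^j-1,\,2^j-1+H)$. These two intervals have opposite directions, start at or
after $t_C$, and end before $4M+H$.

(c) The selected extreme has weight at least $1-\alpha\Delta\ge1/2\ge\alpha$. We
may take $(p_t,q_t)=(1-\alpha\Delta,0)$ in the even blocks and
$(0,1-\alpha\Delta)$ in the odd blocks. Over two consecutive blocks, both $Q_p$
and $Q_q$ are at most $1-(1-\alpha\Delta)^H\le\alpha\Delta H$. Apply
\eqref{eq:law} from time $kH$.
\end{proof}

Part (c) stays within the hypotheses of \cite[Theorem~1]{UP18}. With $H=n$ and
$\alpha=1/(2n^2)$, it halves the error every $2n$ steps on every network covered
by that theorem.

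Parts (a) and (b) give exact convergence in finite time under the graph conditions
of the later results.
\begin{itemize}
\item Under the one-hop condition of \cite{YI24}, $T=0$ and time is divided into
blocks of length at most $K$. In each block, every nonempty $C\subseteq\N$ has a
member that at some time has $F+1$ behaving in-neighbors outside $C$. So $I_s$
grows in each complete block until it equals $\B$, and $H=(N+1)K$ suffices.
\item In \cite{UP20}, agents use the latest value heard from each neighbor in
$[t-T,t]$. Let $\G[t]$ be the union graph over this window, which is assumed
strongly $(2F+1)$-robust with respect to $\Le$ for $t\ge T$. If $t\ge s$ and
$I_s[t]\ne\B$, some agent of $\B\setminus I_s[t]$ has $F+1$ in-neighbors in
$I_s[t]$ at time $t+T$. It belongs to $I_s[t+T+1]$. Hence $H=(N+1)(T+1)$ suffices.
\end{itemize}

The rule in (a) makes no equality tests and tolerates noise. Suppose that each
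update in a static network is perturbed by at most $\delta$. For
$t\ge t_C+3H-1$, compare with the unperturbed execution that starts from the same
states at time $t-3H+1$ and has the same adversarial messages. The maps
\eqref{eq:lh} are $1$-Lipschitz in the maximum norm, so $e[t]\le(3H-1)\delta$.

We next show that $2D$ steps are necessary, even for protocols far more general
than W-MSR.

\begin{define}
In a \emph{state-only protocol} on a static graph, each behaving agent transmits
its current state at every time and nothing else. The next state of a normal agent
is a function of the time, its identity, its past and present states, and all
values it has received, labelled by sender. This function may depend on $\G$, $F$
and $D$, but not on $\Le$. The protocol \emph{preserves agreement} if no state
changes when $\A=\emptyset$ and all agents start at the constant reference.
\end{define}

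Every protocol with the safety property of \cite[Lemma~3]{UP18} preserves
agreement.

\begin{theorem}\label{thm:lower}
Let $F\ge0$ and $D\ge1$. There is a digraph on $3D(2F+1)$ agents with two possible
leader sets, for each of which it is strongly $(2F+1)$-robust and has depth $D$,
such that the following holds. Every state-only protocol that preserves agreement
has an execution with one of these leader sets, $\A=\emptyset$ and $t_C=0$, in which
\[
e[0]=1\qquad\text{and}\qquad e[2D-1]\ge1/2 .
\]
\end{theorem}

\begin{proof}
Take layers $X_k,Y_k,Z_k$ for $1\le k\le D$, with arrows
\begin{gather*}
Y_D\to X_1\to\dots\to X_D,\qquad X_D\to Y_1\to\dots\to Y_D,\\
X_D\to X_k,\quad Y_D\to Y_k\quad(1\le k<D),\\
X_D\to Z_1,\qquad Y_D\to Z_1,\qquad Z_1\to\dots\to Z_D .
\end{gather*}
From $X_D$, the other $X$-layers are at distance $1$, while $Y_k$ and $Z_k$ are at
distance $k$. The situation from $Y_D$ is symmetric. Both leader sets therefore
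give strong $(2F+1)$-robustness and depth $D$.

Start the $X$-layers at $0$, the $Y$-layers at $1$ and the $Z$-layers at $1/2$. In
the first execution, $\Le=X_D$ and $C_L=0$. In the second, $\Le=Y_D$ and $C_L=1$.
In both, $e[0]=1$.

Consider the first execution. We claim that, for $0\le t<k\le D$, layer $Y_k$
holds $1$ at all times up to $t$. This is true for $t=0$. If it is true for $t$
and $k>t+1$, then the in-neighbors of $Y_k$ lie in $Y_{k-1}\cup Y_D$ and have held
$1$ up to time $t$. An agent of $Y_k$ thus has the same history as in the execution
where all agents and the reference equal $1$. It must hold $1$ at time $t+1$,
which proves the claim.

In particular, $Y_D$ holds $1$ up to time $D-1$ in the first execution. By
symmetry, $X_D$ holds $0$ up to time $D-1$ in the second. So $X_D$ and $Y_D$ send
the same values in both executions up to time $D-1$. By induction on $k$, layer
$Z_k$ has the same states in both executions up to time $D-1+k$. At time $2D-1$, an
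agent of $Z_D$ therefore has the same state in both. That state is at distance at
least $1/2$ from $0$ or from $1$.
\end{proof}

By Theorems~\ref{thm:sweep}(a) and~\ref{thm:lower}, the optimal worst-case time of
such protocols on static networks of depth $D$, for a reference constant from time
$0$, is exactly $2D$. Certified propagation needs $D$ steps. The cost of giving up
its extra signal is thus a factor of two.

\subsection{Consensus Tracking Without a Clock}

Theorem~\ref{thm:sweep}(a) needs synchronized phases, and the delay in
Theorem~\ref{thm:sweep}(b) grows with $t_C$ and with the counter offsets. Both
drawbacks disappear if each agent remembers the values it received one step
earlier. Convergence is then geometric instead of exact.

Consider a static network. At time $t$, agent $i$ forms the minimum and the
maximum of the last two values from each in-neighbor (at $t=0$, of the single
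value). It computes
\begin{align*}
\ell_i'[t]&=\min\{x_i[t],\ \text{the $(F+1)$th smallest of the minima}\},\\
h_i'[t]&=\max\{x_i[t],\ \text{the $(F+1)$th largest of the maxima}\}.
\end{align*}
At successive times it alternates between the two updates
\begin{equation}\label{eq:toggle}
x_i[t+1]=(1-\eta)\,\ell_i'[t]+\eta\,h_i'[t]
\qquad\text{and}\qquad
x_i[t+1]=\eta\,\ell_i'[t]+(1-\eta)\,h_i'[t].
\end{equation}
Each agent may begin with either update, independently of the others.

\begin{theorem}\label{thm:free}
Consider a static network with an $F$-local adversary and depth $D\le H$, where
$H$ is an integer. Let $x_r[t]=C_L$ for $t\ge t_C$, and let the normal agents apply
\eqref{eq:toggle} with $\eta=1/(4H)$. Then $\bar e[t]=\max\{e[t-1],e[t]\}$ is
nonincreasing for $t>t_C$, and
\[
\bar e[s+12H]\le\tfrac12\,\bar e[s]\qquad\text{for all }s>t_C .
\]
\end{theorem}

\begin{proof}
Translate so that $C_L=0$. For $t>t_C$, let $U[t]$ be the maximum of
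$(x_j[\tau])_+$ over $j\in\B$ and $\tau\in\{t-1,t\}$. By symmetry it suffices to
prove both claims for $U$. At most $F$ of the maxima formed by a normal agent
exceed $U[t]$. Hence $\ell_i'[t]\le h_i'[t]\le U[t]$, and $U$ is nonincreasing.

Let $E=U[s]$. We show by induction on $k$ that
\begin{equation}\label{eq:low}
\min\{x_j[t-1],x_j[t]\}\le k\eta E\qquad\text{for }j\in S_k,\ t\ge s+2k .
\end{equation}
This holds for behaving leaders, and hence for $k=0$. A normal $j\in S_k$ has $F+1$
in-neighbors in $S_{k-1}$. It uses the first update in \eqref{eq:toggle} at some
$\tau\in\{t-2,t-1\}$. Since $\tau\ge s+2(k-1)$, the induction hypothesis gives
$\ell_j'[\tau]\le(k-1)\eta E$. Therefore
\[
x_j[\tau+1]\le(1-\eta)(k-1)\eta E+\eta E\le k\eta E,
\]
which proves \eqref{eq:low}.

Every normal agent has $F+1$ in-neighbors in $S_{D-1}$. So for $t\ge s+2H$ we have
$\ell_i'[t]\le(D-1)\eta E\le E/4$ for all $i\in\N$. Both updates give
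$\ell_i'[t]$ weight at least $\eta$. Writing $w[t]=(U[t]-E/4)_+$, we obtain
\[
x_i[t+1]-E/4\le(1-\eta)\,w[t].
\]
Applying this at $t$ and $t+1$, and using the monotonicity of $w$, gives
$w[t+2]\le(1-\eta)w[t]$. Consequently
\[
U[s+12H]\le\frac E4+\frac{3E}4(1-\eta)^{5H}
\le\frac E4+\frac{3E}4\exp(-5/4)\le\frac E2 .\qedhere
\]
\end{proof}

This rule is a state-only protocol and preserves agreement. By
Theorem~\ref{thm:lower}, its halving time for $H=D$ is optimal up to a constant
factor.

\section{Application to Circulant Graphs}\label{sec:circ}

The depth depends on the unknown set $\A$, but the rules need at most an upper
bound on it. Whenever the depth is finite, $H=n$ is such a bound. A smaller one is
available for the circulant graphs studied in \cite{UP18}. In the digraph
$C_n(1,\dots,k)$, the in-neighbors of agent $j$ are $j-1,\dots,j-k$ modulo $n$.

\begin{theorem}\label{thm:circ}
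Let $2F+1\le k<n$, and let $\Le$ contain $2F+1$ consecutive agents of
$C_n(1,\dots,k)$ or of its undirected version. For every $F$-local set $\A$,
\[
D\le\left\lceil\frac{n-2F-1}{k-2F}\right\rceil .
\]
\end{theorem}

\begin{proof}
Label these leaders $1,\dots,2F+1$ and put $a_d=2F+1+d(k-2F)$. We show by induction
that $S_d$ contains every behaving agent with label at most $a_d$. This holds for
$d=0$. A normal agent $j$ with $a_d<j\le\min\{a_{d+1},n\}$ has the $2F+1$
in-neighbors $a_d-2F,\dots,a_d$. At least $F+1$ of them behave and so lie in $S_d$.
Hence $j\in S_{d+1}$. The bound follows by taking the least $d$ with $a_d\ge n$.
\end{proof}

\section{Examples}\label{sec:ex}

The numbers below are consequences of the theorems and involve no simulation.

The third and fourth simulations of \cite{UP18} use a circulant digraph with
$n=30$, $k=12$, $F=3$ and seven consecutive leaders. Theorem~\ref{thm:circ} gives
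$D\le4$. With the schedule of Theorem~\ref{thm:sweep}(a) and $H=4$, the normal
agents equal the reference whenever it has been constant for $11$ steps, for every
$3$-local adversary. For $k=15$, as in the second simulation, $H=3$ gives $8$
steps.

On $\G_{20}$ with $F=1$ there are $63$ agents. For every stationary rule, there is
an initial state from which halving the error takes at least $2^{18}=262{,}144$
steps. With $H=20$ and $t_C=0$, the schedule of Theorem~\ref{thm:sweep}(a)
eliminates the error in $40$ steps, and rule \eqref{eq:toggle} halves $\bar e$
every $240$ steps.

\section{Conclusion}\label{sec:conc}

On static networks of depth $D$, the worst-case error of W-MSR in leader-follower
consensus is the probability of seeing no run of $D$ successes. Stationary rules
need order $2^D$ steps to halve it. With the same filter and the same messages, a
synchronized schedule of weights reaches a constant reference in $2D$ steps, which
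is optimal among state-only protocols that preserve agreement. We have not
determined the optimal constant when $D$ is unknown or when the reference changes
at an arbitrary time. We also leave open whether exact convergence within $O(D)$
steps of the last change is possible without synchronized clocks.

\end{document}
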